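# Entropy and corridors of a function class on an infinite sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q(u,\alpha)$, $\alpha\in\Lambda$, be a class of functions with values in $[0,1]$, and let $x=(x_1,x_2,\dots)$ be an iid sample with distribution $P$. The paper [3] shows that if the asymptotic $\varepsilon$-entropy per symbol $C(\varepsilon)$ exceeds $\ln\varepsilon$, then the class has a corridor. On almost every finite sample, some function of the class approaches the two walls of the corridor in any prescribed order. That function depends on the length of the sample, and [3] observes that no function need remain when the sample is continued indefinitely.

We ask how much entropy remains on the infinite sample, and whether corridors still account for it. The object of study is the infinite trace

$$Z(x)=\{(Q(x_1,\alpha),Q(x_2,\alpha),\dots):\ \alpha\in\Lambda\}.$$

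It has an entropy per symbol of Hausdorff type, $h_\varepsilon$, and one of packing type, $p_\varepsilon$. The finite traces determine neither.

A corridor assigns to each point $u$ a compact set of values $T(u)$. We call it *passable* if, for almost every $x$, one can omit an arbitrarily small fraction of the indices so that every infinite sequence $y_i\in T(x_i)$ is followed, as closely as desired and at all remaining indices, by a single function of the class.

Assuming only that $\Lambda$ is a standard Borel space and $Q$ is jointly measurable, we prove the following.

1. There are countably many passable corridors such that, almost surely, every sequence in $Z(x)$ can be approximated arbitrarily well, on average, by sequences lying in one of them.
2. If $D_T(\varepsilon,u)$ is the length of the $\varepsilon/2$-neighbourhood of $T(u)$, then almost surely
$$h_\varepsilon(Z(x))=p_\varepsilon(Z(x))=\sup_{T\text{ passable}}\int\ln D_T(\varepsilon,u)\,dP(u).$$
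3. If this value exceeds $\ln\varepsilon+\eta$, where $\eta>0$, there is a passable corridor with two walls $\psi_0\le\psi_1$ such that $\int(\psi_1-\psi_0)\,dP>\varepsilon(e^\eta-1)$.

For a class of events this is an infinite form of Sauer's lemma with no loss in the constant. Almost surely, the Hausdorff and packing dimensions of the set of labellings of the infinite sample coincide. Both equal the supremum of the densities of the subsamples on which all infinite labellings occur.

## Introduction

Let $(X,P)$ be a probability space, $\Lambda$ a nonempty standard Borel space, and $Q:X\times\Lambda\to[0,1]$ a jointly measurable function. These assumptions hold throughout. The sample $x$ has law $P^\infty$, and all measures are completed.

For $A\subseteq[0,1]^\infty$ put

$$Y_l(A,\varepsilon)=\{y\in\mathbb R^l:\ \exists z\in A\ \ \forall i\le l\ \ |z_i-y_i|<\varepsilon/2\},$$

and let $V_l(A,\varepsilon)$ be the volume of this open set. The asymptotic entropy per symbol (AES) is

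$$C(\varepsilon)=\lim_{l\to\infty}\ l^{-1}\,\mathbf E\ln V_l(Z(x),\varepsilon).$$

By [2], means converge to expectations uniformly if and only if $C(\varepsilon)=\ln\varepsilon$ for all $\varepsilon>0$. The paper [3] constructs a wide corridor whose entropy is exactly $C(\varepsilon)$, and then a narrow corridor. For classes of events, whose entropy was introduced in [1], the paper [4] finds an event whose finite samples are almost surely shattered and whose probability equals the entropy per symbol in bits. Talagrand [5] characterizes the failure of uniform convergence by almost sure shattering of finite samples from a set of positive measure. Sharp distribution-free bounds in terms of shattering are given in [6].

These results concern finite traces, which see only the closure of $Z(x)$ in the product topology. For example, under the uniform distribution the finite subsets and the countable subsets of $[0,1]$ both shatter every finite sample. For the first class $Z(x)$ is countable, while for the second it is all of $\{0,1\}^\infty$. The same distinction appears in Note 2 of [3], where the nested subclasses used to build the corridor may have empty intersection.

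To measure a set $A\subseteq[0,1]^\infty$ that need not be closed, consider sequences of sets $A_l\subseteq[0,1]^\infty$ with

$$V_l(A_l,\varepsilon)\le e^{sl}\quad\text{for all large } l. \tag{1}$$

Let $h_\varepsilon(A)$ be the infimum of those $s$ for which the $A_l$ can be chosen so that every point of $A$ lies in infinitely many of them. Let $p_\varepsilon(A)$ be the corresponding infimum when every point must lie in all but finitely many. Clearly $h_\varepsilon\le p_\varepsilon$.

These are volume versions of Bowen's entropy [7] and of the packing entropy of Feng and Huang [8]. If $A\subseteq\{0,1\}^\infty$ and $\varepsilon\le1$, then $V_l(A,\varepsilon)/\varepsilon^l$ counts prefixes of length $l$. The standard covering descriptions of dimension [9] then give

$$h_\varepsilon(A)=\ln\varepsilon+\ln2\cdot\dim_H A,\qquad p_\varepsilon(A)=\ln\varepsilon+\ln2\cdot\dim_P A, \tag{2}$$

where a cylinder of length $l$ has diameter $2^{-l}$. The two dimensions differ in general. Furstenberg [10] showed that they agree for closed shift-invariant sets, but $Z(x)$ need have neither property.

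A *corridor* is a measurable map $T$ from $X$ to the nonempty compact subsets of $[0,1]$, equipped with the Hausdorff distance $d_H$. We put

$$\rho(T,T')=\int d_H(T(u),T'(u))\,dP(u).$$

A set of indices $I$ is *$\delta$-full* if $|I\cap[1,l]|\ge(1-\delta)l$ for every $l$.

**Definition.** A corridor $T$ is *passable* if, for almost every $x$ and every $\delta>0$, there is a $\delta$-full set $I$ with the following property. For every infinite sequence $y_i\in T(x_i)$ there is $\alpha\in\Lambda$ such that

$$|Q(x_i,\alpha)-y_i|<\delta\quad\text{for all } i\in I .$$

The set $I$ is chosen before the sequence $y$. If $\delta<1/l$, then $I$ contains $1,\dots,l$, so a passable corridor has the finite-sample property of [3].

The proof borrows from [3] the plan of defining admissible values at a point and then restricting them step by step. Here the quantity conserved is a positive probability instead of AES, and the sets being restricted consist of samples instead of parameters. Sets of samples can be taken compact, so their intersection is nonempty. We also rearrange one infinite sample inside another; a related freedom of enumeration is used by Tsirelson [11]. Trees of nested compact sets are a usual device of descriptive set theory.

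We use two classical facts [12, Theorems 17.12, 18.1, 21.10]. In both, $\Omega$ is a compact metric space with a Borel probability measure.

* **Lusin's theorem.** A Borel map from $\Omega$ to a separable metric space is continuous on compact sets of measure arbitrarily close to 1.
* **The selection theorem.** If $R\subseteq\Omega\times\Lambda$ is Borel, its projection to $\Omega$ is measurable. Moreover, some Borel map $a$ satisfies $(\omega,a(\omega))\in R$ for almost every $\omega$ in the projection.

The function $Q$ depends on only countably many measurable subsets of $X$. Hence $Q(u,\alpha)=Q'(\pi(u),\alpha)$, with $\pi:X\to\{0,1\}^\infty$ measurable and $Q'$ Borel. Passable corridors for $Q'$ pull back to passable corridors for $Q$. So in the next two sections we take $X$ to be compact metric, and Theorem 2 then follows for general $X$. For compact metric $X$, the space of corridors is separable under $\rho$.

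## Values conserving positive probability

Fix a Borel map $a:X^\infty\to\Lambda$, that is, a rule choosing a function after the whole sample has been seen. Write

$$z_i(x)=Q(x_i,a(x)).$$

Let $\sigma=(\sigma_1,\dots,\sigma_k)$ be a tuple of distinct indices, possibly empty, and put $x_\sigma=(x_{\sigma_1},\dots,x_{\sigma_k})$. For $v\in X^k$, let $P_{\sigma,v}$ be the law under which $x_\sigma=v$ and the other coordinates are iid with distribution $P$. We write $\sigma i$ and $vu$ for tuples extended by one entry.

A *state* is a triple $(\sigma,v,B)$ with $B\subseteq X^\infty$ Borel. An open interval $J$ with rational ends is *forbidden* at the point $u$ in this state if

$$P_{\sigma i,\,vu}\bigl(B\cap\{z_i\in J\}\bigr)=0\quad\text{for every } i\notin\sigma .$$

Let $K_{\sigma,B}(v,u)$ be the compact set that remains of $[0,1]$ after all forbidden intervals are removed.

Being forbidden is a Borel condition on $(v,u)$. Removing the intervals one at a time shows that $K_{\sigma,B}$ is a pointwise limit of Borel maps with finitely many values. It is therefore Borel, the empty set being treated as an isolated value.

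**Lemma 1.** *Fix $\sigma$ and $B$. For almost every $x\in B$ we have $z_i(x)\in K_{\sigma,B}(x_\sigma,x_i)$ for all $i\notin\sigma$.*

Fix $i$ and $J$. Consider the event that $x\in B$, that $z_i(x)\in J$, and that $J$ is forbidden at $x_i$ in the state $(\sigma,x_\sigma,B)$. By definition, its conditional probability given $(x_\sigma,x_i)$ is zero. There are countably many pairs $(i,J)$. ∎

We now intersect these sets over all states.

**Lemma 2.** *There are corridors $S_x$, with $S_x(u)$ Borel in $(x,u)$, that have the following properties.*

*(a) For every $\sigma$ and every Borel set $B$, we have $S_x(u)\subseteq K_{\sigma,B}(x_\sigma,u)$ for almost all $(x,u)\in B\times X$.*

*(b) For every corridor $T$ and every fixed sequence $i_1<i_2<\cdots$, almost surely*

$$\limsup_{l\to\infty}\frac1l\sum_{k\le l}\operatorname{dist}\bigl(z_{i_k}(x),T(x_{i_k})\bigr)\le\rho(S_x,T).$$

For a pair $r=(\sigma,B)$, let $N_{r,J}$ be the set of $(x,u)\in B\times X$ such that $J$ is forbidden at $u$ in the state $(\sigma,x_\sigma,B)$. For each $J$, choose countably many pairs for which the union of the sets $N_{r,J}$ has the largest possible measure. Enumerate the pairs chosen for all $J$ as $r_n=(\sigma^n,B^n)$. By maximality, every $N_{r,J}$ is contained in $\bigcup_nN_{r_n,J}$ up to a null set. Put

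$$S_x^n(u)=\bigcap_{m\le n,\ x\in B^m}K_{\sigma^m,B^m}(x_{\sigma^m},u),\qquad S_x(u)=\bigcap_nS_x^n(u),$$

where an intersection over no indices means $[0,1]$. Almost everywhere, an interval forbidden for $r$ is forbidden for some $r_n$, and so misses $S_x(u)$. This gives (a).

Fix $n$, and let $\tau$ list the indices occurring in $\sigma^1,\dots,\sigma^n$. By Lemma 1, almost surely

$$z_i(x)\in S_x^n(x_i)\quad\text{for all } i\notin\tau . \tag{3}$$

On each of the finitely many atoms generated by $B^1,\dots,B^n$, the set $S^n_x(u)$ is given by a Borel function of $(x_\tau,u)$. Apply the strong law of large numbers, conditionally on $x_\tau$, to each of these functions. For any bounded Borel $\varphi$ we obtain, almost surely,

$$\frac1l\sum_{k\le l}\varphi\bigl(x_{i_k},S_x^n(x_{i_k})\bigr)\to\int\varphi\bigl(u,S_x^n(u)\bigr)\,dP(u). \tag{4}$$

First let $\varphi(u,K)$ be the indicator of $K=\emptyset$. Then (3) and (4) show that $S^n_x(u)$ is nonempty almost everywhere. By compactness, almost everywhere $S_x(u)$ is nonempty and $d_H(S^n_x(u),S_x(u))\to0$. Where $S_x(u)$ is empty, redefine it as $[0,1]$.

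Next let $\varphi(u,K)=d_H(K,T(u))$, with value 1 for empty $K$. By (3) and (4), the upper limit in (b) is at most $\rho(S_x^n,T)$. This tends to $\rho(S_x,T)$ as $n\to\infty$. ∎

The function $x\mapsto\rho(S_x,T)$ is Borel for each $T$. Thus $S_x$ is a random element of the separable space of corridors.

## Existence of passable corridors

**Theorem 1.** *For every Borel rule $a$, the corridor $S_x$ is passable for almost every $x$.*

A random element of a separable metric space lies almost surely in the support of its law. It is therefore enough to prove that a corridor $T$ is passable whenever

$$P^\infty\{\rho(S_x,T)<\gamma\}>0\quad\text{for all }\gamma>0. \tag{5}$$

Fix such a $T$, together with $\delta\in(0,1)$ and $\theta\in(0,1/2)$.

*Preparation.* Choose a finite family of $q$ open intervals with rational ends, each shorter than $\delta$, such that every segment $[t-\delta/4,t+\delta/4]$ with $t\in[0,1]$ lies in one of them. Let $L(u)$ consist of the intervals of this family that contain such a segment with $t\in T(u)$. Then $L(u)$ is Borel in $u$, and its intervals cover $T(u)$. Define

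$$G_x=\{u:\ S_x(u)\text{ meets every }J\in L(u)\}.$$

This set contains every $u$ with $d_H(S_x(u),T(u))\le\delta/4$. By (5) and Markov's inequality, the event $\{x:P(X\setminus G_x)<\theta\}$ has positive probability.

By Lusin's theorem, this event contains a compact set $M$ of positive probability on which all the functions $z_i$ and the map $x\mapsto\mathbf 1_{G_x}\in L^1(P)$ are continuous. For each $m\ge0$, choose a finite cover $\mathcal M_m$ of $M$ by compact subsets such that

$$P(G_x\,\triangle\,G_{x'})\le\theta\,(2q)^{-m-1}\quad\text{whenever } x,x' \text{ lie in one member of }\mathcal M_m. \tag{6}$$

Let $\mathcal B$ consist of all finite intersections of members of these covers and of sets $M\cap\{z_i\in\bar J\}$, where $J$ is one of the $q$ intervals. It is a countable family of compact sets.

Call a state $(\sigma,v,B)$ *regular* if, for $P_{\sigma,v}$-almost every $x\in B$,

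$$S_x(u)\subseteq K_{\sigma,B}(v,u)\quad\text{for almost every }u. \tag{7}$$

For fixed $\sigma$ and $B$, Lemma 2(a) and Fubini's theorem show that almost every $v$ gives a regular state.

Let $w=(w_1,w_2,\dots)$ be the iid sample on which we shall verify passability. Almost surely, all states with $B\in\mathcal B$ and with $v$ a finite subsequence of $w$ are regular, since these are countably many conditions. We consider only such $w$.

*The process.* We read $w_1,w_2,\dots$ in turn, and accept or omit each point. Suppose that $m$ points $v=(v_1,\dots,v_m)$ have been accepted. For every word

$$s=(J_1,\dots,J_m)\in L(v_1)\times\dots\times L(v_m)$$

we keep a tuple $\sigma_s$ of $m$ distinct indices and a set $B_s\in\mathcal B$ such that

1) $P_{\sigma_s,v}(B_s)>0$;

2) $B_s$ lies in a member of $\mathcal M_m$;

3) $z_{\sigma_s(j)}\in\bar J_j$ on $B_s$, for $j=1,\dots,m$.

At the start there is only the empty word, and $B_\emptyset$ is a member of $\mathcal M_0$ of positive probability.

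A point $u$ is *acceptable* if $K_{\sigma_s,B_s}(v,u)$ meets $J$ for every current word $s$ and every $J\in L(u)$. If the next point $w_n$ is not acceptable, we omit it and change nothing.

If it is acceptable, no $J\in L(w_n)$ is forbidden at $w_n$ in any current state. So for each $s$ and $J$ there are $i\notin\sigma_s$ and $M'\in\mathcal M_{m+1}$ with

$$P_{\sigma_si,\,vw_n}\bigl(B_s\cap\{z_i\in\bar J\}\cap M'\bigr)>0 .$$

Take the first such pair $(i,M')$ in a fixed enumeration. Put $\sigma_{sJ}=\sigma_si$, let $B_{sJ}$ be the displayed intersection, and accept $w_n$. Conditions 1)–3) are preserved. All decisions made up to time $n$ are Borel functions of $w_1,\dots,w_n$.

*Few points are omitted.* For every word $s$ constructed so far, condition 1) and regularity provide a point $x^s\in B_s$ satisfying (7) for the state of $s$. These points serve only for an estimate and need not be chosen measurably.

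By (7), almost every point of $\bigcap_{|s|=m}G_{x^s}$ is acceptable. A point outside this intersection lies either outside $G_{x^\emptyset}$ or in a difference $G_{x^s}\setminus G_{x^{sJ}}$ with $|s|=j<m$. There are at most $q^{j+1}$ such differences for each $j$. Both $x^s$ and $x^{sJ}$ belong to $B_s$, so (6) applies with index $j$. The unacceptable points therefore have measure at most

$$\theta+\sum_{j\ge0}q^{j+1}\,\theta\,(2q)^{-j-1}=2\theta .$$

Thus, given the past, each index is omitted with probability at most $2\theta$. Any $k$ prescribed indices are then all omitted with probability at most $(2\theta)^k$. For the set $I$ of accepted indices it follows that

$$P^\infty\{I\text{ is not }\delta\text{-full}\}\le\sum_{l\ge1}2^l(2\theta)^{\delta l}. \tag{8}$$

The right side tends to zero with $\theta$.

*Every sequence is followed.* Suppose that $I=\{n_1<n_2<\cdots\}$ is $\delta$-full, and let $y_n\in T(w_n)$ be arbitrary. Choose $J_j\in L(w_{n_j})$ containing $y_{n_j}$, and put $s_m=(J_1,\dots,J_m)$. The tuples $\sigma_{s_m}$ are the initial segments of one infinite sequence $\sigma(1),\sigma(2),\dots$. The sets

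$$B_{s_m}\cap\{x:\ x_{\sigma(j)}=w_{n_j}\text{ for all }j\le m\}$$

are compact and decreasing, and they are nonempty by 1). Let $x^*$ belong to all of them, and put $\alpha=a(x^*)$. By 3), for every $j$,

$$Q(w_{n_j},\alpha)=z_{\sigma(j)}(x^*)\in\bar J_j .$$

Hence $|Q(w_n,\alpha)-y_n|<\delta$ for all $n\in I$.

Since $\theta$ is arbitrary, (8) shows that a suitable $I$ exists almost surely. It remains to let $\delta$ run through $1/2,1/3,\dots$. ∎

The next theorem passes from one rule to all functions of the class at once.

**Theorem 2.** *There are passable corridors $T_1,T_2,\dots$ with the following property. For almost every $x$, for every $\alpha\in\Lambda$ and every $\delta>0$, there is $j$ such that*

$$\limsup_{l\to\infty}\frac1l\sum_{i\le l}\operatorname{dist}\bigl(Q(x_i,\alpha),T_j(x_i)\bigr)<\delta
\quad\text{and}\quad
\int\operatorname{dist}\bigl(Q(u,\alpha),T_j(u)\bigr)\,dP(u)<\delta. \tag{9}$$

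Passable corridors exist by Theorem 1. Let $(T_j)$ be a $\rho$-dense sequence among them.

Call a pair $(x,\alpha)$ bad if, for some rational $\delta>0$, no $j$ satisfies (9). The bad pairs form a Borel set. If the theorem fails, the selection theorem gives a Borel map $a'$ such that $(x,a'(x))$ is bad with positive probability.

Write $x^{\rm odd}=(x_1,x_3,\dots)$, and consider the rule $a(x)=a'(x^{\rm odd})$. By Theorem 1, $\inf_j\rho(S_x,T_j)=0$ almost surely.

Apply Lemma 2(b) to the odd indices. It bounds the first expression in (9), for the pair $(x^{\rm odd},a(x))$, by $\rho(S_x,T_j)$. Then apply it to the even indices. These coordinates are independent of $a(x)$, so by the strong law the left side of (b) equals the second expression in (9). Hence $(x^{\rm odd},a'(x^{\rm odd}))$ is almost surely not bad. This is a contradiction, because $x^{\rm odd}$ has law $P^\infty$. ∎

## Entropy of the infinite trace

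Let $D_T(\varepsilon,u)$ be the length of $T(u)+(-\varepsilon/2,\varepsilon/2)$, and define

$$C^\infty(\varepsilon)=\sup_{T\text{ passable}}\int\ln D_T(\varepsilon,u)\,dP(u).$$

We have $\varepsilon\le D_T(\varepsilon,u)\le1+\varepsilon$. The neighbourhood has at most $D_T(\varepsilon,u)/\varepsilon$ components, so

$$D_T(\varepsilon,u)\le D_T(\varepsilon',u)\le\frac{\varepsilon'}{\varepsilon}D_T(\varepsilon,u)\qquad(\varepsilon\le\varepsilon'). \tag{10}$$

In particular $C^\infty$ is continuous. For passable $T$, the set $Y_l(Z(x),\varepsilon)$ almost surely contains the product of the neighbourhoods of $T(x_1),\dots,T(x_l)$. Hence

$$\ln\varepsilon\le C^\infty(\varepsilon)\le C(\varepsilon).$$

**Theorem 3.** *For almost every $x$ and all $\varepsilon>0$,*

$$h_\varepsilon(Z(x))=p_\varepsilon(Z(x))=C^\infty(\varepsilon).$$

Both entropies are nondecreasing in $\varepsilon$, and $C^\infty$ is continuous. It therefore suffices to treat one fixed $\varepsilon$.

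*The upper bound for $p_\varepsilon$.* Fix $\kappa\in(0,1/2)$. Put $\varepsilon'=\varepsilon+2\kappa$ and $\beta(\kappa)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)$.

Let $A_{l,j}$ be the set of $z\in[0,1]^\infty$ such that $\operatorname{dist}(z_i,T_j(x_i))\le\kappa$ for all but at most $\kappa l$ indices $i\le l$. Apply Theorem 2 with $\delta=\kappa^2$. Almost surely, each $z\in Z(x)$ belongs to $A_{l,j}$ for some $j$ and all large $l$.

There are at most $e^{\beta(\kappa)l}$ possible sets of exceptional indices. At an exceptional index, the coordinate of a point of $Y_l(A_{l,j},\varepsilon)$ lies in an interval of length $1+\varepsilon$. At any other index it lies within $\varepsilon'/2$ of $T_j(x_i)$. Hence

$$V_l(A_{l,j},\varepsilon)\le e^{\beta(\kappa)l}\,(1+1/\varepsilon)^{\kappa l}\prod_{i\le l}D_{T_j}(\varepsilon',x_i).$$

Let $A_l$ be the union of those $A_{l,j}$, $j\le l$, for which the last product is at most $\exp\{l(C^\infty(\varepsilon')+\kappa)\}$. By the strong law, almost surely every fixed $j$ is included for all large $l$. So each point of $Z(x)$ lies in all but finitely many $A_l$. The union has at most $l$ terms, and therefore

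$$p_\varepsilon(Z(x))\le C^\infty(\varepsilon+2\kappa)+\kappa+\beta(\kappa)+\kappa\ln(1+1/\varepsilon).$$

Let $\kappa\to0$ along a sequence.

*The lower bound for $h_\varepsilon$.* Fix a passable $T$ and a positive $\delta<\min(1,\varepsilon/2)$. Let $U_i$ be the open $(\varepsilon/2-\delta)$-neighbourhood of $T(x_i)$, and $|U_i|$ its length. Take $x$ for which the set $I$ of the definition exists and

$$\frac1l\sum_{i\le l}\ln|U_i|\to\int\ln D_T(\varepsilon-2\delta,u)\,dP(u).$$

Suppose that sets $A_l$ satisfy (1) and cover every point of $Z(x)$ infinitely often. Put $I_l=I\cap[1,l]$, and let $Y'_l$ be the projection of $Y_l(A_l,\varepsilon)$ to the coordinates in $I_l$. Each nonempty fibre of this projection contains a cube with edge $\varepsilon$. So for large $l$ the volume of $Y'_l$ is at most $e^{sl}\varepsilon^{-(l-|I_l|)}$.

Let $t$ be any point of $\prod_{i\in I}U_i$. Choose $y_i\in T(x_i)$ with $|t_i-y_i|<\varepsilon/2-\delta$ for $i\in I$. Passability gives one $\alpha$ with $|Q(x_i,\alpha)-t_i|<\varepsilon/2$ for all $i\in I$. The trace of this $\alpha$ lies in infinitely many $A_l$. For those $l$, the restriction of $t$ to $I_l$ lies in $Y'_l$.

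Now choose the coordinates $t_i$ independently and uniformly in $U_i$. By the Borel–Cantelli lemma, the probabilities of the events $\{t|_{I_l}\in Y'_l\}$ have a divergent sum. For large $l$, the $l$-th probability is at most

$$\frac{e^{sl}\,\varepsilon^{-(l-|I_l|)}}{\prod_{i\in I_l}|U_i|}\le\frac{e^{sl}\,(1+1/\varepsilon)^{\delta l}}{\prod_{i\le l}|U_i|}.$$

These numbers cannot decrease exponentially. Using (10), we conclude that

$$s\ge\int\ln D_T(\varepsilon,u)\,dP(u)+\ln(1-2\delta/\varepsilon)-\delta\ln(1+1/\varepsilon).$$

Let $\delta\to0$ along a sequence, and let $T$ run through a sequence approaching the supremum. This gives $h_\varepsilon(Z(x))\ge C^\infty(\varepsilon)$ almost surely. ∎

**Note 1.** One might expect to obtain $C^\infty$ by splitting $\Lambda$ into countably many Borel parts, as economically as possible, and taking the supremum of their AES. This would reduce the problem to finite samples. The following class shows that it does not work.

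Let $X=\Lambda=\{0,1\}^\infty$, both with the coin-tossing measure, and number the digits from 0. For a prime $p$ and $0\le r<p$, put $\pi_{p,r}(\alpha)=(\alpha_{r+pn})_{n\ge0}$. Let $Q(\cdot,\alpha)$ be the indicator of the countable set of all points $\pi_{p,r}(\alpha)$. Take $\varepsilon\le1$.

Progressions with different prime steps have infinitely many common terms. So the equalities $x_i=\pi_{p,r}(\alpha)$ and $x_j=\pi_{p',r'}(\alpha)$, with $i\ne j$ and $p\ne p'$, force infinitely many prescribed coincidences between digits of $x_i$ and $x_j$. Almost surely this happens for no choice of $i,j,p,r,p',r'$. Each set of the class then contains only finitely many sample points. Thus $Z(x)$ is countable, and $C^\infty(\varepsilon)=\ln\varepsilon$.

On the other hand, any countable Borel cover of $\Lambda$ has a part $\Lambda'$ of measure $m>0$. Fix $k$. For random $\alpha$ and $p>k$, the points $\pi_{p,p-k}(\alpha),\dots,\pi_{p,p-1}(\alpha)$ form an iid sample and use no digit before position $p-k$. Approximating $\Lambda'$ by cylinder sets, we see that its conditional probability given these points tends to $m$ in $L^1$ as $p\to\infty$.

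Hence almost every $k$-tuple lies in a set with parameter in $\Lambda'$. That set is countable, so it misses almost every further finite tuple. By Fubini's theorem, $\Lambda'$ shatters almost every finite sample. Its AES is $\ln\varepsilon+\ln2$, the largest possible for a class of events.

## Passing without omissions

**Note 2.** The omitted indices cannot be removed from the definition of passability, or even reduced to density zero, without making Theorem 3 false. Consider the open subsets of $[0,1]$ under the uniform distribution, parametrized by sets of rational intervals. Put

$$I=\{i:\ |x_i-x_k|>\theta2^{-k}\text{ for all }k<i\}.$$

Given the past, an index is omitted with probability at most $2\theta$, so (8) applies. Every point of $\{x_i:i\in I\}$ is isolated in this set, so open sets cut out all its subsets. Thus $T\equiv\{0,1\}$ is passable, and $Z(x)$ has dimension 1.

However, an open set that separates one point of a subsample from all the others contains an interval. This interval receives a positive fraction of the sample. So no subsample of upper density 1 has all its subsets cut out. The same argument applies within any event of positive probability, since almost every point of the event has only neighbourhoods that meet the event in positive measure.

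There is a simple condition under which no index has to be omitted. It is enough that a *random* infinite sequence can be followed with positive probability.

**Theorem 4.** *Let $\mu_u$, $u\in X$, be a measurable family of probability measures on $[0,1]$, and let $\kappa\ge0$. Draw iid pairs $(x_i,y_i)$ with $x_i\sim P$ and, given $x_i$, with $y_i\sim\mu_{x_i}$. Suppose that with positive probability some $\alpha$ satisfies $|Q(x_i,\alpha)-y_i|\le\kappa$ for all $i$.*

*Then for almost every $x$, for every sequence $y_i\in\operatorname{supp}\mu_{x_i}$ and all positive numbers $\delta_i$, some $\alpha$ satisfies*

$$|Q(x_i,\alpha)-y_i|<\kappa+\delta_i\quad\text{for all }i.$$

The reduction in the Introduction applies to $Q$ and $\mu$ together, so we may take $X$ compact metric. Let $\nu$ be the law of a pair on $X'=X\times[0,1]$. The event in the hypothesis contains a compact set $M$ with $\nu^\infty(M)>0$. Define $\nu_{\sigma,v}$ in the same way as $P_{\sigma,v}$.

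Suppose that $b=\nu_{\sigma,v}(M)>0$, and put $f_i(u)=\nu_{\sigma i,vu}(M)-b$ for $i\notin\sigma$ and $u\in X'$. In $L^2(\nu_{\sigma,v})$, the function $f_i$ of the $i$-th coordinate is the projection of $\mathbf 1_M$ onto the centred functions of that coordinate. These subspaces are orthogonal, so $\sum_i\|f_i\|_2^2\le1$. Consequently the set of $u$ with $f_i(u)=-b$ for all $i$ is null.

Let $N_{k+1}$ be the set of $(v,u)\in(X')^{k+1}$ such that, for some $\sigma$ of length $k$, we have $\nu_{\sigma,v}(M)>0$ but $\nu_{\sigma i,vu}(M)=0$ for all $i\notin\sigma$. We have shown that this Borel set is null.

Suppose that no initial segment of a sequence $(u_k)$ in $X'$ belongs to any of these sets. Then we can successively choose distinct indices $\sigma(k)$ so that

$$\nu_{(\sigma(1),\dots,\sigma(k)),\,(u_1,\dots,u_k)}(M)>0\quad\text{for all }k.$$

By compactness, some point of $M$ has coordinate $u_k$ in position $\sigma(k)$ for every $k$. The parameter $\alpha$ serving that point fits all the pairs $u_k$ within $\kappa$.

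For almost every $x$, the section of each $N_k$ at $(x_1,\dots,x_k)$ is null for $\mu_{x_1}\otimes\dots\otimes\mu_{x_k}$. Given $y$, choose $y'_1,y'_2,\dots$ in turn. At step $m$, require that the first $m$ pairs $(x_i,y_i')$ avoid $N_m$, and that the remaining sections of all $N_k$, $k>m$, stay null. By Fubini's theorem this excludes only a $\mu_{x_m}$-null set of values. Since $y_m$ lies in the support, we can take $|y'_m-y_m|<\delta_m$. The preceding paragraph now applies to $u_k=(x_k,y'_k)$. ∎

**Corollary.** *Let $Q$ take only the values 0 and 1. If, with positive probability, $Z(x)$ has positive coin-tossing measure, then almost surely $Z(x)=\{0,1\}^\infty$.*

This is the case $\kappa=0$, $\delta_i=1$, with $\mu_u$ uniform on $\{0,1\}$.

## Existence of a narrow passable corridor

The *thickness* of a corridor $T$ is $\int(\max T-\min T)\,dP$. Let $W$ be the supremum of the thicknesses of passable corridors.

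**Theorem 5.** *Let $\eta>0$, and suppose that $p_\varepsilon(Z(x))>\ln\varepsilon+\eta$ with positive probability. Then there are measurable functions $\psi_0\le\psi_1$ such that*

*1) $\int(\psi_1-\psi_0)\,dP>\varepsilon(e^\eta-1)$;*

*2) for almost every $x$ and every $\delta>0$ there is a $\delta$-full set $I$ such that, for every infinite binary sequence $\omega$, some $\alpha$ satisfies*

$$|Q(x_i,\alpha)-\psi_{\omega_i}(x_i)|<\delta\quad\text{for all }i\in I.$$

By Theorem 3 there is a passable $T$ with $\int\ln D_T(\varepsilon,u)\,dP>\ln\varepsilon+\eta$. Put $\psi_0=\min T$ and $\psi_1=\max T$. Property 2) is part of passability. For 1) we use Jensen's inequality, as in [3]:

$$\varepsilon+\int(\psi_1-\psi_0)\,dP\ \ge\ \int D_T(\varepsilon,u)\,dP\ \ge\ \exp\int\ln D_T(\varepsilon,u)\,dP\ >\ \varepsilon e^\eta .\qquad ∎$$

**Note 3.** The number $W$ is exactly the largest oscillation of the means $m_l(\alpha)=l^{-1}\sum_{i\le l}Q(x_i,\alpha)$. More precisely, almost surely

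$$\sup_\alpha\Bigl(\limsup_lm_l(\alpha)-\liminf_lm_l(\alpha)\Bigr)=W,
\qquad
\frac W2\le\sup_\alpha\limsup_l\Bigl|m_l(\alpha)-\int Q(u,\alpha)\,dP\Bigr|\le W .$$

Indeed, by (9), the expectation and all limit points of the means lie within $\delta$ of the segment $[\int\min T_j\,dP,\ \int\max T_j\,dP]$. This gives both upper bounds.

For the lower bounds, take a passable $T$ and let $y_i$ follow its upper and lower walls alternately on the blocks $(k!,(k+1)!]$. The means of $y$ have upper limit $\int\max T\,dP$ and lower limit $\int\min T\,dP$. For each $\delta$, passability gives $\alpha$ whose means differ from those of $y$ by at most $2\delta$ for every $l$.

Finally we turn to classes of events. A set of indices $I$ is *shattered* by $Z(x)$ if every element of $\{0,1\}^I$ is the restriction of a member of $Z(x)$. For infinite $I$ this is stronger than shattering all finite subsets of $I$.

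**Theorem 6.** *Let $Q$ take only the values 0 and 1, and put*

$$c=\sup_{T\text{ passable}}P\{u:T(u)=\{0,1\}\}.$$

*Then almost surely each of the following equals $c$:*

*1) the Hausdorff dimension of $Z(x)$;*

*2) the packing dimension of $Z(x)$;*

*3) the supremum of the lower densities of the sets shattered by $Z(x)$;*

*4) the supremum of the upper densities of the sets shattered by $Z(x)$.*

Applying passability at the index 1 with $\delta\to0$ shows that a passable $T$ satisfies $T(u)\subseteq\{0,1\}$ almost everywhere. Hence $C^\infty(1)=c\ln2$. Items 1) and 2) now follow from Theorem 3 and (2).

Let $T$ be passable and $\delta<1$, and let $I$ be as in the definition. The set $\{i\in I:T(x_i)=\{0,1\}\}$ is shattered. By the strong law, its lower density is at least $P\{T=\{0,1\}\}-\delta$. So the supremum in 3) is at least $c$.

It remains to show that the upper density $d$ of any shattered set $I$ is at most $\dim_PZ(x)$. Suppose otherwise. Then there are $s<d$ and sets $A_l\subseteq\{0,1\}^\infty$, with at most $2^{sl}$ prefixes of length $l$ for large $l$, such that every point of $Z(x)$ lies in all but finitely many $A_l$.

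Toss a fair coin for each index in $I$. Let $F_l$ be the event that the outcome agrees on $I\cap[1,l]$ with a member of $A_l$. Since $I$ is shattered, every outcome lies in all but finitely many $F_l$, so their probabilities tend to 1. But for large $l$ the probability of $F_l$ is at most $2^{sl-|I\cap[1,l]|}$, whose lower limit is 0. This contradiction completes the proof. ∎

**Note 4.** For arbitrary Borel subsets of $\{0,1\}^\infty$, both kinds of equality in Theorem 6 fail. The sequences that vanish outside a fixed set of lower density 0 and upper density 1 form a set of Hausdorff dimension 0 and packing dimension 1. The sequences whose frequency of ones tends to $1/2$ form a set of dimension 1 that shatters no set of upper density greater than $1/2$.

**Note 5.** The suprema need not be attained. Take independent events $E_k\subseteq[0,1]$ whose probabilities increase strictly to $1/2$. Let the class consist of the countable sets that are contained in some $E_k$. The sample points in each $E_k$ are shattered, and every shattered subsample lies in a single $E_k$. So $c=1/2$, while every shattered set has upper density less than $1/2$.
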